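\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\DD}{\mathbb{D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{An Elementary Proof of a Corrected Robustness Theorem\\ for Classifiers of Least Dirichlet Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dependable learning rule should stop changing its answer once it has seen enough data. The main theorem of Barati, Safabakhsh and Rahmati asserts that a holomorphic classifier has this property whenever it is trained by minimizing the Dirichlet energy. However, the theorem is false as stated, so it cannot be proved at full strength. We give a counterexample that persists for random samples, for dense samples and under compact convergence. We then give a short proof of a corrected theorem: in every dimension, the rule is robust on dense samples if the classes can be separated with finite energy. The proof uses one gradient estimate and the parallelogram law. A converse shows that its hypothesis is exactly the condition for robustness with bounded energy. For real data in a compact part of the domain, the rule is robust if and only if the two classes are a positive distance apart, and on the polydisk the convergence is then uniform on the whole domain.
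\end{abstract}

\section{Introduction}
\label{sec:intro}
A classifier that performs well on natural samples can often be misled by a small, deliberately chosen perturbation. A common remedy is to penalize the gradient of the hypothesis during training, and it is natural to ask what such a penalty guarantees.

\citet{barati2022} study this question for holomorphic hypotheses. They call a learning rule robust if all large training sets lead to nearly the same output, and their Theorem~4.2 states that minimizing the Dirichlet energy makes a rule robust. This is the central result of their paper, since the later results on harmonic features and activation functions are ways to carry out the minimization. In subsequent work, \citet{barati2023} point out that continuous hypotheses cannot converge uniformly to a discontinuous target. In the other direction, \citet{yang2020} show that robust and accurate classifiers exist when the classes are a positive distance apart.

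In this paper, we look for the simplest argument that leads from least energy to robustness. We first show that the original statement is false, so what we prove is a corrected theorem and not the printed one. We then show that, for separable classes, everything follows from looking at the midpoint of two outputs. The midpoint also separates the classes in the limit, so it cannot have less energy than the optimum. This forces the two outputs to have the same gradient, and then the same additive constant. Finally, we apply the result to real data. Each change that we make to the statement comes with a result showing that a change is needed.

\section{Preliminaries}
\label{sec:pre}
In this section, we fix the learning rule and record the one fact from complex analysis that the main proof needs.

Let $\XX\subset\mathbb{C}^d$ be bounded, open and connected, and let $\DD$ be the open unit disk. The Bergman space $A^2(\XX)$ consists of the square-integrable holomorphic functions on $\XX$. These need not have boundary values, so samples are taken inside $\XX$. The Dirichlet energy is $E[f]=\langle f,f\rangle$, where
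\begin{equation}
\langle f,g\rangle=\sum_{j=1}^d\int_\XX\frac{\partial f}{\partial z_j}\,\overline{\frac{\partial g}{\partial z_j}}\,dV .
\end{equation}

\begin{lemma}
\label{lem:lip}
For every compact $K\subset\XX$ there is a constant $\kappa_K$ such that every holomorphic $f$ of finite energy satisfies
\begin{equation}
|f(z)-f(w)|\leq\kappa_K\sqrt{E[f]}\,\|z-w\|,\qquad z,w\in K.
\end{equation}
\end{lemma}

\begin{definition}[task]
A task is a set $M\subseteq\XX$ of possible samples with a labeling $t:M\to\{+1,-1\}$ whose classes $M_\pm=t^{-1}(\pm1)$ are nonempty and have no isolated points. A training set is a finite subset of $M$, labeled by $t$.
\end{definition}

The energy has to be minimized together with a data term, since on its own it is minimized by the constants. We use the rule of \citet[Definitions 3.6 and 4.3]{barati2022}, applied to $A^2(\XX)$. Eliminating its slack variables gives the loss
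\begin{equation}
\ell(z,f)=\max\big\{1-t(z)\Re f(z),\ |\Im f(z)|\big\}.
\end{equation}
For a fixed label, this is a nonnegative, convex and $1$-Lipschitz function of the value $f(z)$.

\begin{definition}[least-energy rule]
Let $0<C\leq\infty$. A least-energy rule $\AAA$ assigns to each training set $S$ a minimizer over $A^2(\XX)$ of
\begin{equation}
J_S(f)=\frac12E[f]+C\sum_{z\in S}\ell(z,f),
\end{equation}
where $\infty\cdot0=0$. Ties may be broken in any way.
\end{definition}

Finite $C$ gives the original soft-margin rule. The value $C=\infty$ gives the other natural reading of the original theorem, namely least energy among the hypotheses of least training loss. From now on, $\AAA$ denotes any least-energy rule. Like the original definition, ours presupposes that minimizers exist. They do on the domain of our counterexamples.

\begin{lemma}
\label{lem:exist}
If $\XX=\DD^d$, then $J_S$ has a minimizer for every $S$ and $C$.
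\end{lemma}

\section{The failure of the original statement}
\label{sec:false}
With the definition of robustness written out, the statement under study is the following. The original also allows $\epsilon=0$, which only makes it stronger.

\begin{claim}[{\citealp[Definition 2.3 and Theorem 4.2]{barati2022}}]
For every $\epsilon>0$ there is an $N$ such that all training sets $S,S'$ with more than $N$ points satisfy
\begin{equation}
\label{eqn:claim}
\sup_\XX|\AAA(S)-\AAA(S')|\leq\epsilon .
\end{equation}
\end{claim}

The first difficulty is that size is the wrong measure of a training set. If $S\subset M_+$ is nonempty, then $J_S(1)=0$, so $\AAA(S)$ is a constant that is at least $1$. If $S'\subset M_-$ is nonempty, then $\AAA(S')$ is a constant that is at most $-1$. Hence the claim fails for every task.

One might hope to save it by admitting only well-distributed training sets, and by taking the supremum over compact sets, a relaxation that \citet[Section 2]{barati2022} explicitly allow. The labeling function of their toy problem shows that this is not enough.

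\begin{theorem}
\label{thm:false}
Let $\XX=\DD$, $K=[-\frac12,\frac12]$, $M=K\setminus\{0\}$ and $t(z)=\mathrm{sign}(\Re z)$. Suppose that the fraction of the points of $S_n$ in each subinterval of $K$ tends to the length of that subinterval. Then, for every $C\in(0,\infty]$ and every training set $S$,
\begin{equation}
\liminf_{n\to\infty}\ \sup_K|\AAA(S_n)-\AAA(S)|\geq1 .
\end{equation}
\end{theorem}

The hypothesis holds for equally spaced samples, and almost surely for independent uniform samples. So however large $S$ is, further natural samples eventually move the output by more than $\frac12$. This has no bearing on the original experiments, which use fixed finite samples. It does show that a correct theorem needs an assumption on the task.

\section{Robust learning of separable tasks}
\label{sec:main}
In this section, we address the two difficulties of section~\ref{sec:false} in turn. First, we replace the size of a training set by its density.

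\begin{definition}[robustness on dense samples]
\label{dfn:robust}
A training set is $\eta$-dense if every point of $M$ is within distance $\eta$ of a sample with the same label. The rule $\AAA$ is robust if, for every $\epsilon>0$ and every compact $K\subset\XX$, there is an $\eta>0$ such that all $\eta$-dense $S,S'$ satisfy
\begin{equation}
\label{eqn:robust}
\sup_K|\AAA(S)-\AAA(S')|\leq\epsilon .
\end{equation}
It is uniformly robust if the same holds with $\XX$ in place of $K$.
\end{definition}

This definition keeps the intent of the original one. An $\eta$-dense set stays $\eta$-dense when an adversary adds any number of points of $M$. Moreover, suppose that samples are drawn independently from a distribution that gives positive mass to every nonempty relatively open subset of each class. Each class is covered by finitely many such subsets of diameter at most $\eta$. So for a robust rule, \eqref{eqn:robust} holds with probability at least $1-\delta$ once both sample sizes exceed some $N$.

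We call a sequence $(S_n)$ \emph{dense} if $S_n$ is $\eta_n$-dense with $\eta_n\to0$. Since the classes have no isolated points, the number of samples of $S_n$ with label $t(z)$ in any fixed neighborhood of $z\in M$ then tends to infinity. Robustness says exactly that $\AAA(S_n)-\AAA(S_n')\to0$ compactly for any two dense sequences. In that case the outputs along all dense sequences have a common holomorphic limit, which we denote by $\AAA(M)$.

Second, we measure how much energy it takes to tell the classes apart.

\begin{definition}[separation energy]
A separator is a holomorphic function $g$ on $\XX$ with $\ell(z,g)=0$ for all $z\in M$. A sequence $(u_n)$ in $A^2(\XX)$ is separating if $\ell(z,u_n)\to0$ for each $z\in M$. The separation energy of the task is
\begin{equation}
e=\inf\Big\{\liminf_{n\to\infty}E[u_n]\ :\ (u_n)\text{ is separating}\Big\},\qquad\inf\emptyset=\infty .
\end{equation}
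\end{definition}

In particular, $e\leq E[g]$ for every separator $g\in A^2(\XX)$. So $e$ is finite whenever some hypothesis of finite energy has zero loss on the task.

\begin{theorem}[main theorem]
\label{thm:main}
If $e<\infty$, then every least-energy rule $\AAA$ is robust, and $E[\AAA(S)]\leq e$ for all $S$. The limit $\AAA(M)$ depends neither on $C$ nor on the way ties are broken.
\end{theorem}

The proof, in appendix~\ref{sec:mainproof}, needs no kernel, no Lagrange multipliers and no normal families. It also makes no reference to lengths of curves or to the shape of the decision boundary. The next result shows that the hypothesis cannot be dropped.

\begin{theorem}[converse]
\label{thm:converse}
If $\AAA$ is robust, then $\AAA(M)$ is a separator, and $e\leq\liminf_nE[\AAA(S_n)]$ for every dense sequence $(S_n)$.
\end{theorem}

Thus $e<\infty$ if and only if $\AAA$ is robust and its outputs have bounded energy. A separator is nonconstant and real on $M$, so by the open mapping theorem robustness also forces $M$ to have empty interior. This agrees with the picture of \citet[Section 3]{barati2022}, in which the samples lie on the set $\Im f=0$.

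\section{Robust training on real data}
\label{sec:real}
We now apply section~\ref{sec:main} to samples with real coordinates. Here the answer is complete, and on the polydisk we recover the supremum over all of $\XX$ that appears in \eqref{eqn:claim}. The reason is that the Taylor coefficients of the output decay at a rate that does not depend on the number of samples.

\begin{lemma}
\label{lem:coef}
Let $\XX=\DD^d$ and let $g\in A^2(\XX)$ be a separator of finite energy. If $S\subset[-\rho,\rho]^d$ with $0<\rho<1$, and $\AAA(S)=\sum_\alpha a_\alpha z^\alpha$, then
\begin{equation}
\label{eqn:coef}
|a_\alpha|\leq E[g]\,\rho^{|\alpha|}\prod_{j=1}^d(\alpha_j+1),\qquad\alpha\neq0 .
\end{equation}
\end{lemma}

\begin{theorem}
\label{thm:real}
Suppose that $M\subset\mathbb{R}^d$ and $\overline M\subset\XX$. Then $\AAA$ is robust if and only if $\mathrm{dist}(M_+,M_-)>0$. In that case:
\begin{enumerate}
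\item there are $r,\eta>0$ such that $t(x)\Re\AAA(S)(z)\geq\frac12$ whenever $S$ is $\eta$-dense, $x\in M$ and $\|z-x\|\leq r$;
\item if $\XX=\DD^d$, then $\AAA$ is uniformly robust.
\end{enumerate}
\end{theorem}

The first item is robustness in the everyday sense. Once the training set is dense enough, no point of $M$ has an adversarial example within distance $r$.

\section{Conclusion}
In this paper we showed that least Dirichlet energy does not make a learning rule robust on its own, and that it does so on dense samples when the classes can be separated with finite energy. Holomorphy enters the proof only through lemma~\ref{lem:lip}, which turns a bound on the energy into a Lipschitz bound. The rest is convexity.

Our results are qualitative, and give no rate for $\eta$ in terms of $\epsilon$. They also leave one case undecided, that of a task which has a separator although $e=\infty$. This case does not occur in the setting of theorem~\ref{thm:real}.

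\appendix

\section{Comparison with earlier work}
The learning rule, and the proposal that least energy should give robustness, are due to \citet{barati2022}. Their argument asserts that least energy makes the image of every curve as short as possible, and then passes from stability of the decision boundary to closeness of the function values. Neither step comes with an estimate, and theorem~\ref{thm:false} shows that the conclusion is false. We know of no other proof or correction of their theorem, and we use none of their results.

The obstruction behind theorems~\ref{thm:false} and~\ref{thm:converse} is the conflict between continuous hypotheses and discontinuous targets that \citet{barati2023} describe. What we add is that the least-energy rule is forced into this conflict, because its average training loss tends to zero. The distance condition in theorem~\ref{thm:real} is the $r$-separation of \citet{yang2020}. They construct a robust classifier from distances to the classes, whereas we show that a given training rule finds one.

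\citet{hable2011} prove that a support vector machine with an averaged loss and a fixed norm penalty depends continuously on the data distribution, with no separability assumption. They also show that qualitative robustness fails when the weight of the penalty tends to zero. A fixed $C$ corresponds to the vanishing weight $1/(2C|S|)$, and $E$ does not penalize constants, so their positive result does not apply here.

The ingredients of our main proof are classical. Comparing the minimizer with a hypothesis that fits the data is the usual first step in the analysis of Tikhonov regularization \citep{engl1996}. The midpoint argument is the one used for the projection theorem in Hilbert space \citep[Chapter 4]{rudin1987}. Rescaling a hypothesis that has margin to spare comes from maximum-margin classification \citep{cortes1995}. The additive constant needs this separate treatment because it may fail to be unique on a finite sample \citep{burges1999}. Minimization of a seminorm under convex constraints is studied in general by \citet{micchelli1991}.

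\section{Proofs of the results}

\subsection{Lemma~\ref{lem:lip}}
\begin{proof}
If a ball $B\subset\XX$ has center $\zeta$, then the mean value property and the Cauchy--Schwarz inequality give $\|\nabla f(\zeta)\|^2\leq E[f]/V(B)$. So on each compact subset of $\XX$, the gradient is at most a constant times $\sqrt{E[f]}$.

Cover $K$ by finitely many open balls with closures in $\XX$, and join their centers by polygonal paths in $\XX$. The closed balls and the paths form a compact set. Within it, any $z,w\in K$ are joined by a path of length at most a constant times $\|z-w\|$: points closer than a Lebesgue number of the cover are joined by a segment, and all other pairs by paths of bounded length. Integrate the gradient along this path.
\end{proof}

\subsection{Lemma~\ref{lem:exist}}
\begin{proof}
On $\DD^d$, integration in polar coordinates shows that the monomials are orthogonal both in $L^2$ and for $\langle\cdot,\cdot\rangle$, with
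\begin{equation}
\label{eqn:monomial}
\|z^\alpha\|_{L^2}^2=\frac{\pi^d}{\prod_j(\alpha_j+1)},\qquad
E[z^\alpha]=\|z^\alpha\|_{L^2}^2\sum_j\alpha_j(\alpha_j+1).
\end{equation}
Hence every holomorphic function of finite energy belongs to $A^2(\DD^d)$.

If $S$ does not contain both labels, a constant is a minimizer. Otherwise, pick $z_\pm\in S\cap M_\pm$. A polynomial that interpolates the labels shows that $\inf J_S<\infty$, so the energies and losses are bounded along a minimizing sequence $(f_k)$. Thus $\Re f_k(z_+)$ is bounded below, $\Re f_k(z_-)$ is bounded above, and $\Im f_k(z_+)$ is bounded. By lemma~\ref{lem:lip}, the sequence is bounded on compact sets. Montel's theorem gives a compactly convergent subsequence, and its limit is a minimizer by Fatou's lemma.
\end{proof}

\subsection{Theorem~\ref{thm:false}}
\begin{proof}
Let $f_n=\AAA(S_n)$. We first show that its average loss on $S_n$ tends to zero. For $C=\infty$ the loss is zero. For $C<\infty$, compare $f_n$ with the hypothesis $kz$, where $k\geq2$. This has energy $\pi k^2$ and loss $\max\{1-k|x|,0\}$ at $x\in M$, so
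\[
\frac1{|S_n|}\sum_{x\in S_n}\ell(x,f_n)\leq\frac{\pi k^2}{2C|S_n|}+\frac{|S_n\cap(-1/k,1/k)|}{|S_n|}\longrightarrow\frac2k .
\]
Since $k$ is arbitrary, the average loss tends to zero.

Now let $f=\AAA(S)$ and $\delta>0$. Choose $\tau\in\{+1,-1\}$ with $\tau\Re f(0)\leq0$. By continuity, $\tau\Re f\leq\delta$ on some open interval $I\subset M$ that has label $\tau$ and an endpoint at $0$. The fraction of $S_n$ in $I$ has a positive limit, so there are $x_n\in S_n\cap I$ with $\ell(x_n,f_n)\to0$. Therefore
\[
|f_n(x_n)-f(x_n)|\geq\tau\Re f_n(x_n)-\delta\geq1-\delta-o(1).
\]
Let $\delta\to0$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}
\label{sec:mainproof}
\begin{proof}
Let $f_n$ and $f_n'$ be the outputs of two least-energy rules on dense sequences $(S_n)$ and $(S_n')$, and let $m_n=(f_n+f_n')/2$. We must show that $f_n-f_n'\to0$ compactly. Note that $e>0$ by lemma~\ref{lem:lip}, because for fixed $z_\pm\in M_\pm$ every separating sequence has $\liminf_n|u_n(z_+)-u_n(z_-)|\geq2$.

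\emph{The outputs form a separating sequence.} For every training set $S$ and every separating sequence $(u_k)$,
\[
J_S(\AAA(S))\leq\liminf_kJ_S(u_k)=\tfrac12\liminf_kE[u_k].
\]
(If $C=\infty$, first make the loss of $u_k$ vanish on $S$ by adding a combination of fixed Lagrange polynomials of $S$ with coefficients that tend to zero. This does not change $\liminf_kE[u_k]$.) Hence $\AAA(S)$ has energy at most $e$ and total loss on $S$ at most $e/(2C)$.

Fix $z\in M$ and a closed ball $B\subset\XX$ centered at $z$. For small $r>0$, the number $k_n$ of samples of $S_n$ within distance $r$ of $z$ and with label $t(z)$ tends to infinity. One of them has loss at most $e/(2Ck_n)$, so lemma~\ref{lem:lip} gives
\[
\ell(z,f_n)\leq\frac{e}{2Ck_n}+\kappa_B\sqrt e\,r .
\]
Letting $n\to\infty$ and then $r\to0$ shows that $(f_n)$ is separating. So is $(f_n')$, and by convexity so is $(m_n)$.

\emph{The gradients agree.} By the definition of $e$, we have $\liminf_nE[m_n]\geq e$. The parallelogram law gives
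\[
0\leq E[f_n-f_n']=2E[f_n]+2E[f_n']-4E[m_n]\leq4\big(e-E[m_n]\big).
\]
Thus $E[m_n]\leq e$ and $E[f_n-f_n']\to0$. Fix $z_0\in M$ and put $c_n=\Re(f_n-f_n')(z_0)$. Since $\Im(f_n-f_n')(z_0)\to0$, lemma~\ref{lem:lip} shows that $f_n-f_n'-c_n\to0$ compactly.

\emph{The constants agree.} Suppose that $|c_n|\geq2a>0$ along a subsequence. Along it, at each point of $M$,
\[
t\,\Re m_n=\min\{t\,\Re f_n,\ t\,\Re f_n'\}+\tfrac12|\Re(f_n-f_n')|\geq1+a-o(1).
\]
So the functions $m_n/(1+a)$ form a separating sequence with energies at most $e/(1+a)^2<e$, a contradiction. Hence $c_n\to0$.
\end{proof}

\subsection{Theorem~\ref{thm:converse}}
\begin{proof}
Fix $z\in M$ and a dense sequence $(S_n)$. Form $S_n'$ by adding to $S_n$ exactly $n|S_n|$ new points of $M$, all with label $t(z)$ and within distance $1/n$ of $z$. The constant hypothesis $t(z)$ has zero energy and total loss at most $2|S_n|$ on $S_n'$. So the total loss of $\AAA(S_n')$ is at most $2|S_n|$ as well; for $C=\infty$ it is zero. Hence one of the new points, say $z_n$, has $\ell(z_n,\AAA(S_n'))\leq2/n$.

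The sequence $(S_n')$ is dense, so $\AAA(S_n')\to\AAA(M)$ compactly. Since $z_n\to z$, we get $\ell(z,\AAA(M))=0$. Thus $\AAA(M)$ is a separator. The outputs $\AAA(S_n)$ converge to it, so they form a separating sequence, and the bound on $e$ follows from its definition.
\end{proof}

\subsection{Lemma~\ref{lem:coef}}
\begin{proof}
Let $f=\AAA(S)$. From $J_S(f)\leq J_S(g)$ we get $E[f]\leq E[g]$. Replacing every $a_\alpha$ by its real part replaces $f$ by $\Re f$ at real points, which increases no loss. By \eqref{eqn:monomial}, it strictly lowers the energy unless $a_\alpha$ is real for all $\alpha\neq0$. So these coefficients are real.

Fix $\alpha\neq0$ and let $v=g\pm z^\alpha/\rho^{|\alpha|}$. On $S$, the function $v$ is real and $tv\geq0$. For $s>0$, passing from $f$ to $f+sv$ therefore increases no loss, so $E[f+sv]\geq E[f]$. Letting $s\to0$ gives $\Re\langle f,v\rangle\geq0$. Using both signs,
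\[
|a_\alpha|\,E[z^\alpha]\,\rho^{-|\alpha|}\leq\Re\langle f,g\rangle\leq E[g].
\]
Finally, $E[z^\alpha]\geq1/\prod_j(\alpha_j+1)$ by \eqref{eqn:monomial}.
\end{proof}

\subsection{Theorem~\ref{thm:real}}
\begin{proof}
If $\AAA$ is robust, then $\AAA(M)$ is a separator by theorem~\ref{thm:converse}. It is uniformly continuous on the compact set $\overline M$, at least $1$ on $M_+$ and at most $-1$ on $M_-$. So the classes are a positive distance apart.

Conversely, if the distance is positive, then $2t$ extends continuously to $\overline M$. The Weierstrass approximation theorem gives a polynomial $g$ with real coefficients and $|g-2t|\leq1$ on $M$. This is a separator, and it lies in $A^2(\XX)$ and has finite energy because $\XX$ is bounded. So theorem~\ref{thm:main} applies.

For the first item, use uniform continuity to choose $r$ so that the closed $r$-neighborhood $K$ of $\overline M$ lies in $\XX$, and $t(x)\Re\AAA(M)(z)\geq\frac34$ whenever $x\in M$ and $\|z-x\|\leq r$. Take $\eta$ from definition~\ref{dfn:robust} for this $K$ and $\epsilon=\frac14$. Letting $S'$ run through a dense sequence gives $\sup_K|\AAA(S)-\AAA(M)|\leq\frac14$ for every $\eta$-dense $S$.

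For the second item, choose $\rho<1$ with $M\subset[-\rho,\rho]^d$, and let $f_n,f_n'$ be the outputs on two dense sequences. By compact convergence, each Taylor coefficient of $f_n-f_n'$ tends to zero. The bounds \eqref{eqn:coef} are summable and independent of $n$. By dominated convergence, the sum of the moduli of these coefficients tends to zero, and this sum bounds $\sup_{\DD^d}|f_n-f_n'|$.
\end{proof}

\section{Is compact convergence necessary?}
Theorem~\ref{thm:main} differs from the original claim in three ways: it asks for dense samples, it assumes separability, and it gives compact convergence. Section~\ref{sec:false} and theorem~\ref{thm:converse} account for the first two. The third was not needed on the polydisk in theorem~\ref{thm:real}, but it is needed in general. Our example adapts the familiar iterated logarithm of finite energy.

\begin{proposition}
There is a task on $\DD$ with $e<\infty$ for which no least-energy rule is uniformly robust.
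\end{proposition}

\begin{proof}
Using principal branches, let $L(z)=\log\frac4{1-z}$ and $g=2\sin(\log L)$. On $\DD$ we have $\Re L>\log2$, so $|\Im\log L|<\pi/2$ and $g$ is bounded. Since $g'=2\cos(\log L)/((1-z)L)$, polar coordinates centered at $1$ give
\[
E[g]\leq4\pi\cosh^2(\pi/2)\int_0^2\frac{ds}{s\log^2(4/s)}<\infty .
\]
Let $M=\{x\in(0,1):|g(x)|>1\}$ and $t=\mathrm{sign}\,g$. Then $g$ is a separator, so $e<\infty$, and both classes accumulate at $1$.

By theorems~\ref{thm:main} and~\ref{thm:converse}, the limit $\AAA(M)$ takes values at least $1$ and values at most $-1$ arbitrarily close to the point $1$. On the other hand, each training set $S$ lies in some $[-\rho,\rho]$ with $\rho<1$, so $\AAA(S)$ extends continuously to $\overline\DD$ by lemma~\ref{lem:coef}. Hence $\sup_\DD|\AAA(S)-\AAA(M)|\geq1$ for every $S$, which rules out uniform robustness.
\end{proof}

\end{document}
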